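# A Short Proof of the Reduction from Temporal Tasks to Discounted Rewards in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning (RL) maximizes discounted rewards, whereas a task in linear temporal logic (LTL) is judged on an infinite path. Bozkurt, Wang, Zavlanos, and Pajic connected the two in stochastic games (SGs). They derived rewards and discount factors from a parity automaton and showed that the expected return tends to the satisfaction probability. In this work, we give a short proof of their theorem. We read discounting as random stopping and bound the probability of stopping at each wrong state by following one simple path out of that state. The same estimate covers transient states, accepting components, and rejecting components, and it yields an explicit error bound. With one more case, it also covers lazy color generation. We then deduce that the learned strategies are exactly optimal, without assuming memoryless determinacy of parity games.

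## I. Introduction

LTL expresses control requirements such as safety, persistence, and repeated service [2]. When the environment is both random and hostile, a controller for such a requirement is a strategy in an SG. When the environment is also unknown, the strategy has to be learned from rewards, which must represent the requirement faithfully.

Bozkurt et al. [1] obtain such rewards from a deterministic parity automaton (DPA) with colors $0,\dots,\kappa-1$. Color $k$ is discounted by $1-\varepsilon^{\kappa-k}$ and earns $\varepsilon^{\kappa-k}$ if $k$ is odd. Their main theorem states that, under any pure memoryless strategies, the expected return tends to the satisfaction probability as $\varepsilon\to0^+$. They extend it to a multilevel game that introduces colors lazily, and conclude that minimax-Q learns an optimal controller.

Several earlier studies relate parity to discounting, starting with de Alfaro, Henzinger, and Majumdar [3]. Gimbert and Zielonka [4], [5] proved limit theorems for a family of discount factors that includes those of [1], by developing the more general theory of priority mean-payoff games. Chatterjee and Fijalkow [6] replaced colors with small probabilities of moving to a sink in deterministic parity games. Hahn et al. [7] proved that a reduction of this kind is correct in the limit for SGs. More recently, Berthon, Katoen, and Zhou [8] gave a quantitative reduction of polynomial size.

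The direct proofs in [1] and [8] have three stages. They analyze the path inside a bottom strongly connected component (BSCC), analyze it before it reaches one, and combine the estimates. In [1], this uses recoloring inequalities for returns, Jensen's inequality for recurrence times, and expected absorption times. In [8], it uses a sequence of transformations to worst-case Markov chains (MCs).

In this work, we replace these stages with one observation. If stopping at a state $y$ can misreport the outcome, then a simple path leads from $y$ either to a point of no return or to a larger color. In both cases, leaving $y$ for good is about $1/\varepsilon$ times as likely as stopping there, or more. The proof needs only a geometric series and the fact that a finite MC ends in a BSCC. It involves no recurrence times, stationary distributions, or comparison chains.

The tools are classical. The stopping interpretation is Shapley's [9] and also underlies [5]–[8]. Lemma 1 is the textbook geometric count of visits [10], and Corollary 1 follows Blackwell's finiteness argument [11], as does [5]. All the game constructions are from [1]. Our contribution is the state-by-state estimate, together with a proof of optimality that accounts for the dependence of the multilevel game on $\varepsilon$.

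Section II fixes the setting, and Section III proves the main theorem. Sections IV and V derive the remaining theorems of [1], and Section VI concludes. Our theorem numbers match those of [1].

## II. Preliminaries and Problem Formulation

### A. Stochastic Games

**Definition 1.** A (turn-based) **stochastic game** $\mathcal G$ has a finite set of states $S$, each owned by the controller or the adversary, an initial state $s_0$, finite nonempty action sets $A(s)$, transition probabilities $P(s,a,s')$, and a labeling $L:S\to2^{\mathrm{AP}}$.

**Definition 2.** A **finite-memory strategy** has finitely many modes, one of which is initial. At each step, it draws its next mode, and its action if it owns the state, from a distribution determined by the current state and mode. It is **pure memoryless** if it has one mode and chooses deterministically.

A controller strategy $\mu$ and an adversary strategy $\nu$ induce a finite MC on the triples consisting of a state and two modes. Given a payoff $u_{\mu,\nu}(s)$, we call a pure memoryless pair $(\mu,\nu)$ a *saddle point* if

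$$u_{\mu',\nu}(s)\le u_{\mu,\nu}(s)\le u_{\mu,\nu'}(s) \tag{1}$$

for all states $s$ and all finite-memory $\mu',\nu'$.

For rewards $R(s)$ and discount factors $\gamma(s)\in[0,1)$, the *value* $v_{\mu,\nu}(s)$ is the expectation of the return $\sum_{t\ge0}R(X_t)\prod_{j<t}\gamma(X_j)$ along a path $X_0X_1\dots$ from $s$. Let $Q^*$ be the unique fixed point of the sup-norm contraction

$$Q(s,a)\mapsto R(s)+\gamma(s)\sum_{s'}P(s,a,s')\operatorname*{opt}_{a'}Q(s',a'),$$

where opt is max at controller states and min at adversary states. We use three standard facts, none of which concerns parity.

- **(F1)** Almost surely, a finite MC enters a BSCC and visits all its states infinitely often [2, Ch. 10].
- **(F2)** Every pure memoryless pair that is greedy for $Q^*$ is a saddle point for $v$ [9], [12].
- **(F3)** Minimax-Q converges to $Q^*$ almost surely on the reachable states under the usual conditions. These require that each reachable state-action pair be updated infinitely often, with step sizes in $[0,1]$ satisfying $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ [13], [14].

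### B. Deterministic Parity Automata

A DPA is a finite deterministic automaton over $2^{\mathrm{AP}}$, with initial state $q_0$ and transition function $\delta$, whose transitions have colors in $\{0,\dots,\kappa-1\}$. It accepts a word if the largest color seen infinitely often is odd. For every LTL formula $\varphi$, some DPA $\mathcal A_\varphi$ accepts exactly the words satisfying $\varphi$ [15].

### C. Problem Statement

**Problem 1.** Given $\varphi$ and an SG $\mathcal G$ with unknown transition probabilities, learn a controller strategy $\mu$ that maximizes

$$\inf_\nu\ \Pr\nolimits_{\mu,\nu}\{\text{the path from } s_0 \text{ satisfies }\varphi\}. \tag{2}$$

As in [1], $\mu$ and $\nu$ range over finite-memory strategies.

## III. Reduction from Specifications to Returns

In this section, we recall the rewards of [1] and prove the main theorem.

### A. Product Game

A *colored game* is an SG with a map $C$ from its states to $\{0,\dots,\kappa-1\}$. A path is *accepting* if its largest infinitely recurring color is odd. We write $p_{\mu,\nu}(s)$ for the probability that the path from $s$ is accepting.

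**Definition 3.** The **product game** $\mathcal G^\times$ of $\mathcal G$ and $\mathcal A_\varphi$ is the colored game with states $\langle s,q\rangle$ and initial state $s_0^\times=\langle s_0,q_0\rangle$. The state $\langle s,q\rangle$ has the owner and actions of $s$, and the color of the DPA transition $(q,L(s))$. Action $a$ leads to $\langle s',\delta(q,L(s))\rangle$ with probability $P(s,a,s')$.

The second component simply runs the DPA. Hence a path of $\mathcal G$ satisfies $\varphi$ exactly when its lift is accepting. Finite-memory strategies transfer between the two games by ignoring $q$ or storing it in the mode. We can therefore work in $\mathcal G^\times$, whose states we denote by $s\in S^\times$ and whose transition probabilities we denote by $P^\times$.

### B. From Parity to Return

For a colored game and $0<\varepsilon<1$, set

$$h(s)=\varepsilon^{\kappa-C(s)},\qquad R(s)=h(s)\,\mathbf 1\{C(s)\text{ is odd}\},\qquad \gamma(s)=1-h(s), \tag{3}$$

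and let $v^\varepsilon$ be the resulting value. The main theorem of [1] is the limit below, for pure memoryless pairs in $\mathcal G^\times$.

**Theorem 1.** *Fix a finite-memory pair $(\mu,\nu)$ in a colored game. Suppose the induced MC has $n$ states and its positive transition probabilities are at least $\theta>0$. Then, for every state $s$,*

$$|v^\varepsilon_{\mu,\nu}(s)-p_{\mu,\nu}(s)|\le n\,\theta^{1-n}\,\varepsilon .$$

*In particular, $\lim_{\varepsilon\to0^+}v^\varepsilon_{\mu,\nu}(s)=p_{\mu,\nu}(s)$.*

We need one lemma. Let $X_0X_1\dots$ be a finite MC, and let $h$ map its states to $(0,1)$. At each time $t$, toss a fresh coin that shows heads with probability $h(X_t)$, and let $T$ be the time of the first head. Then $T$ is almost surely finite. The coins do not affect the path, which continues after $T$. Define the *escape probability*

$$e(y)=\Pr\nolimits_y\{X_t\ne y\text{ for all }1\le t\le T\}.$$

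It is positive, since the event includes $T=0$.

**Lemma 1.** *From any initial state, $\Pr\{X_T=y\}\le h(y)/e(y)$.*

*Proof.* By the Markov property, each visit to $y$ at a time $t\le T$ is followed by another such visit with probability $1-e(y)$. The expected number of these visits is thus at most $\sum_{j\ge0}(1-e(y))^j=1/e(y)$. Each of them produces the first head with probability $h(y)$. ∎

*Proof of Theorem 1.* Toss the coins on the induced MC, with $h$ as in (3). Given the path, $T=t$ has probability $h(X_t)\prod_{j<t}\gamma(X_j)$. Hence

$$v^\varepsilon_{\mu,\nu}(s)=\Pr\{C(X_T)\text{ is odd}\}. \tag{4}$$

Call a state $y$ *dominant* if it lies in a BSCC and has the largest color there. By (F1), almost every path that visits a dominant $y$ has $C(y)$ as its largest recurring color. Therefore,

$$|v^\varepsilon_{\mu,\nu}(s)-p_{\mu,\nu}(s)|\le\Pr\{X_T\text{ is not dominant}\}. \tag{5}$$

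If $y$ is not dominant, it can reach a state $z$ such that

- (a) $y$ is not reachable from $z$, or
- (b) $C(z)>C(y)$.

From $y$, the MC follows a fixed simple path to $z$ with probability at least $\theta^{n-1}$. In case (a), it then never returns to $y$. In case (b), the coin at $z$ shows heads with probability $h(z)\ge h(y)/\varepsilon$, and then $T$ comes before any return to $y$. Since $h(y)/\varepsilon\le1$, both cases give

$$e(y)\ge\theta^{n-1}h(y)/\varepsilon .$$

By Lemma 1, $\Pr\{X_T=y\}\le\theta^{1-n}\varepsilon$. Summing over $y$ in (5) completes the proof. ∎

**Example 1.** Let $\kappa=2$, and let the MC alternate between a state $y$ of color 0 and a state of color 1. Here $p=1$, $h(y)=\varepsilon^2$, and $e(y)=1-(1-\varepsilon^2)(1-\varepsilon)$. Starting from $y$, the error is exactly $h(y)/e(y)=\varepsilon/(1+\varepsilon-\varepsilon^2)$. Thus the order $\varepsilon$ in Theorem 1 cannot be improved.

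Optimality in the product game follows at once.

**Corollary 1.** *In any colored game, for all sufficiently small $\varepsilon$, every saddle point for $v^\varepsilon$ is a saddle point for $p$. In particular, $p$ has a saddle point.*

*Proof.* Suppose a pair satisfies (1) for $v^\varepsilon$ along a sequence $\varepsilon\to0^+$. For each fixed $\mu',\nu'$, Theorem 1 lets us pass to the limit and obtain (1) for $p$. Each of the finitely many other pure memoryless pairs fails (1) for all $\varepsilon$ below some threshold, and we take the least of these thresholds. Existence follows from (F2). ∎

## IV. Lazy Color Generation

To avoid discount factors that are needlessly close to 1, the method of [1] starts with one color and admits larger colors at random as they are seen. In this section, we extend our argument to that construction. Fix $\tau_\varepsilon\in(0,1]$ with $\varepsilon/\tau_\varepsilon\to0$ as $\varepsilon\to0^+$.

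**Definition 4.** The **multilevel product game** $\mathcal G^\star$ has states $x=\langle s,\ell\rangle$, with $s\in S^\times$ and *level* $\ell\in\{1,\dots,\kappa\}$. It starts in $\langle s_0^\times,1\rangle$. The first component is played as in $\mathcal G^\times$. Independently, if $C(s)\ge\ell$, the level rises to $C(s)+1$ with probability $\tau_\varepsilon$. Otherwise, the level is unchanged. With $C^\star(x)=\min\{C(s),\ell-1\}$, set

$$h(x)=\varepsilon^{\ell-C^\star(x)},\qquad R(x)=h(x)\,\mathbf 1\{C^\star(x)\text{ is odd}\},\qquad\gamma(x)=1-h(x).$$

Let $v^\star$ be the value for these rewards. Let $p^\star$ be the acceptance probability for the true colors $C(x):=C(s)$. A pure memoryless strategy in $\mathcal G^\star$ induces a finite-memory strategy in $\mathcal G^\times$ that keeps the level as its mode. Thus $p^\star$ is the satisfaction probability of the induced pair, with the level shared by the two players. This probability can itself depend on $\varepsilon$.

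**Example 2.** A state of color 1 leads to a controller state of color 0, which offers a choice between an accepting and a rejecting sink. Starting at level 1, the strategy that picks the accepting sink only at level 2 succeeds with probability $\tau_\varepsilon$.

We therefore state the limit in [1, Thm. 2] as the vanishing of a difference.

**Theorem 2.** *Let $n=|S^\times|$, and let $\theta$ be the least positive transition probability of $\mathcal G^\times$. For every pure memoryless pair $(\mu,\nu)$ in $\mathcal G^\star$ and every state $x$,*

$$|v^\star_{\mu,\nu}(x)-p^\star_{\mu,\nu}(x)|\le\eta_\varepsilon:=\kappa\, n\,\theta^{1-n}\,\varepsilon/\tau_\varepsilon ,$$

*and $\eta_\varepsilon\to0$ as $\varepsilon\to0^+$.*

*Proof.* As in (4), the value is $\Pr\{C^\star(X_T)\text{ is odd}\}$. Let $y$ be a state at level $\ell$. An *exit* for $y$ is a state $z$ at level $\ell$ that is reachable from $y$ (possibly $y$ itself) and satisfies (a), (b), or

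- (c) $C(z)\ge\ell$.

If $y$ has no exit, the level cannot change after $y$, so $y$ is dominant and $C^\star(y)=C(y)$. As in (5), the error is then at most the probability that $X_T$ has an exit.

If $y$ has an exit, take a shortest path from $y$ to an exit $z$. Levels never decrease, so this path stays at level $\ell$ and has at most $n-1$ edges. No state before $z$ satisfies (c), so these edges have their probabilities from $\mathcal G^\times$. Hence the path is followed with probability at least $\theta^{n-1}$.

If $z$ satisfies (c), the level then rises with probability $\tau_\varepsilon$, and $y$ is never revisited. Otherwise, we argue as in Theorem 1. In case (a), there is no return. In case (b), we have $C(y)<C(z)<\ell$, so neither color is truncated and $h(z)\ge h(y)/\varepsilon$. Since $h(y)\le\varepsilon$, all cases give

$$e(y)\ge\theta^{n-1}\tau_\varepsilon\, h(y)/\varepsilon .$$

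Apply Lemma 1 and sum over the $\kappa n$ states. ∎

To obtain exact optimality, [1] uses a fixed gap between distinct satisfaction probabilities. Example 2 shows that this gap can vanish with $\varepsilon$. We use instead a gap defined by $\mathcal G^\times$ alone, together with the familiar fact that a harmonic function of a finite MC is determined by its values on the BSCCs.

**Theorem 3.** *There is $\varepsilon'>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon']$. If $(\mu^\star,\nu^\star)$ is a saddle point for $v^\star$, then the strategy that $\mu^\star$ induces in $\mathcal G$ maximizes (2). Moreover, under the conditions of (F3), almost surely from some time on, every greedy controller strategy of minimax-Q in $\mathcal G^\star$ induces a maximizer of (2).*

*Proof.* By Corollary 1, $\mathcal G^\times$ has a saddle point $(\bar\mu,\bar\nu)$ for $p$. Put $w=p_{\bar\mu,\bar\nu}$. We extend $\bar\mu$, $\bar\nu$, and $w$ to $\mathcal G^\star$ by ignoring the level. Let $d$ be the least positive number of the form

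$$w(s),\qquad 1-w(s),\qquad\text{or}\qquad\Big|w(s)-\sum_{s'}P^\times(s,a,s')\,w(s')\Big|\quad\text{with } a\in A(s). \tag{6}$$

This number does not depend on $\varepsilon$. Choose $\varepsilon'<1$ so that $2\eta_\varepsilon<d$ for all $\varepsilon\le\varepsilon'$, and fix such an $\varepsilon$.

Restricting the controller in $\mathcal G^\star$ to the actions of $\mu^\star$ leaves a fixed colored game, with the true colors. The existence part of Corollary 1 gives a pure memoryless $\nu$ that minimizes $p^\star_{\mu^\star,\nu}$ from every state, among all finite-memory strategies. Set $f=w-p^\star_{\mu^\star,\nu}$. We show that $f=0$.

Since $\mu^\star$ and $\nu^\star$ induce finite-memory strategies in $\mathcal G^\times$, the choice of $(\bar\mu,\bar\nu)$ gives $p^\star_{\mu^\star,\bar\nu}\le w\le p^\star_{\bar\mu,\nu^\star}$. The choice of $\nu$, Theorem 2, and (1) for $(\mu^\star,\nu^\star)$ now give

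$$w\ \ge\ p^\star_{\mu^\star,\nu}\ \ge\ v^\star_{\mu^\star,\nu}-\eta_\varepsilon\ \ge\ v^\star_{\bar\mu,\nu^\star}-\eta_\varepsilon\ \ge\ p^\star_{\bar\mu,\nu^\star}-2\eta_\varepsilon\ \ge\ w-2\eta_\varepsilon .$$

Thus $0\le f<d$.

Let $M$ be the transition matrix under $(\mu^\star,\nu)$. Acceptance does not depend on the first state, so $Mp^\star_{\mu^\star,\nu}=p^\star_{\mu^\star,\nu}$, and hence $|f-Mf|=|w-Mw|$. At each state, the left side is less than $d$ and the right side is one of the numbers (6). Therefore $f=Mf$.

On a BSCC, $p^\star_{\mu^\star,\nu}$ is 0 or 1 by (F1). There $|f|$ is again one of the numbers (6), so $f=0$ on every BSCC. By (F1), $f=M^tf\to0$ as $t\to\infty$, so $f=0$ everywhere.

Consequently, the strategy induced by $\mu^\star$ secures $w(s_0^\times)$ against every finite-memory adversary. The strategy $\bar\nu$ holds every finite-memory controller to at most $w(s_0^\times)$. This proves the first claim.

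Finally, there are finitely many state-action pairs. By (F3), almost surely from some time on, each greedy action of minimax-Q at a reachable state is greedy for $Q^*$. Choices at unreachable states do not affect (2), so (F2) and the first claim give the second. ∎

## V. Three-Color Approximation

The last construction of [1] is a special case of Section III. Its states are pairs $\langle s,k\rangle$, where $k$ is an odd *focus* color. The controller has extra actions that increase $k$ without changing $s$. The state $\langle s,k\rangle$ is recolored 0, 1, or 2 according to whether $C(s)<k$, $C(s)=k$, or $C(s)>k$. The rewards and discount factors are those of (3) for these three colors.

**Theorem 4.** *For every pure memoryless pair and every state of this game, the value has a limit as $\varepsilon\to0^+$. The limit is at most the acceptance probability of the induced pair in $\mathcal G^\times$.*

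*Proof.* By Theorem 1, the limit is the acceptance probability for the new colors. On each path, the focus eventually stays at some odd $k$. If the path is accepting for the new colors, it sees $k$ infinitely often and larger colors finitely often. It is therefore accepting for the original colors. ∎

## VI. Conclusions

We proved the reduction of [1] from LTL tasks to discounted rewards by bounding, one state at a time, the probability of stopping at the wrong place. Each bound comes from one simple path and one geometric series. The argument gives an error linear in $\varepsilon$ for product games and of order at most $\varepsilon/\tau_\varepsilon$ under lazy color generation. In both cases, the learned controller is exactly optimal once $\varepsilon$ is small enough.
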